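\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\htwo}{\mathcal{H}^{2}}
\newcommand{\const}{\mathsf{C}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{The price of sharing transfer and coupling matrices in
  \texorpdfstring{$\htwo$}{H2}-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For translation-invariant kernel functions, B\"orm and Henningsen have
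constructed $\htwo$-matrices in which all boxes on a level share a few
transfer and coupling matrices. We determine how much the rank has to grow
if a general $\htwo$-matrix of rank $k$, dimension $n$ and depth $L$ on the
same trees is to be stored in this format.

Rank $\mathcal{O}(k)$ suffices for every relative accuracy $\epsilon>0$,
although an exact representation needs rank $\Theta(kL)$ in the worst case.
If $\epsilon\leq1/L$ and the coefficients have $b\gtrsim\log(n/\epsilon)$
bits, the worst-case rank is $\Theta(k+kL\log(1/\epsilon)/b)$. The lower
bounds hold for deep trees with at least $2k$ indices in every leaf along an
edge of the root box. They are attained by products and by inverses of
matrices that are themselves in the shared format.

We also consider asymptotically smooth kernel functions and piecewise
constant basis functions on quasi-uniform meshes of the boundary of a square
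($d=2$) or a cube ($d=3$). For entrywise accuracy $n^{-\alpha}$, depth of
order $\log n$ and a sufficiently large multiple of $\log n$ bits, the rank
is $\mathcal{O}(\log^{d-1}n)$ with translation-invariance and, in the worst
case, $\Theta(\log^{d}n)$ without it.
\end{abstract}

\section{Introduction}

When a boundary integral operator on a curve or surface
$\Gamma\subseteq\R^d$, $d\in\{2,3\}$, is discretized by Galerkin's method,
one has to handle a dense matrix with the entries
\begin{equation}\label{eq:galerkin}
  G_{ij}=\int_\Gamma\int_\Gamma\varphi_i(x)\,g(x,y)\,\psi_j(y)\,dy\,dx,
  \qquad i\in I,\ j\in J.
\end{equation}
Fast multipole methods \cite{GR87,YBZ04,FD09} and $\htwo$-matrices
\cite{HKS00,BO10} describe its farfield by leaf, transfer and coupling
matrices of a small rank $k$. This takes $\mathcal{O}(nk)$ coefficients,
where $n:=\max\{|I|,|J|\}$.

If $g$ depends only on $x-y$, particle codes reuse the same transfer and
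coupling matrices throughout each level of a regular hierarchy of boxes.
B\"orm and Henningsen \cite{BH22} have extended this practice to Galerkin
matrices on unstructured meshes. Their leaf and nearfield matrices are
stored individually, while everything else takes only $\mathcal{O}(k^2L)$
coefficients, where the depth $L$ of the trees is $\mathcal{O}(\log n)$.
We call matrices of this form \emph{shared} $\htwo$-matrices.

Products and inverses can often be approximated by ordinary
$\htwo$-matrices \cite{BO10,FMP16}, and so can integral operators without
any symmetry. It is natural to ask whether these matrices fit into the
shared format as well. A count of parameters does not decide the question:
the leaf matrices alone contain about $nk$ numbers, so they might be able to
absorb all individual transfer and coupling matrices.

In this article, we show that the answer depends on the precision of the
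coefficients. For an $\htwo$-matrix of rank $k$ and norm at most one, the
shared rank required in the worst case is of order
\begin{align*}
  &k &&\text{for any accuracy $\epsilon>0$ with real coefficients},\\
  &k\Bigl(1+\frac{L\log(1/\epsilon)}{b}\Bigr)
     &&\text{for accuracy $\epsilon\leq1/L$ with
             $b\gtrsim\log(n/\epsilon)$ bits per coefficient},\\
  &kL &&\text{for an exact representation}.
\end{align*}
The upper bounds hold for all trees of \cite{BH22} that satisfy the key
assumption made there. The lower bounds require deep trees, a small
$\epsilon$, and sufficiently many indices in the leaves along one edge of the
root box. By the first line, the closure of the shared format contains all
$\htwo$-matrices, up to a constant factor in the rank. The other two lines
are attained by products of two shared matrices, and by inverses of symmetric
shared matrices with spectrum in $[1,21]$. These operations can therefore
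raise the shared rank by a factor of order $L$ while the ordinary rank stays
of order $k$.

The upper bound $\mathcal{O}(kL)$ is essentially the representation as an
$\mathcal{H}$-matrix. We are not aware of a better upper bound, or of a
non-trivial lower bound, in the literature. Several of our tools have
predecessors. Making transfer matrices invertible by a perturbation is in
the spirit of the approximation of semiseparable matrices by
generator-representable ones \cite{VVM05}. Separating terms by powers of a
small parameter is familiar from approximate bilinear algorithms
\cite{BI80}, and our nested neighbourhoods come from the three lattice
theorem \cite[Theorem~3.1]{LN19}. The approximation we obtain is a sum of
entrywise products of fixed masks with matrices of low rank. It may be seen
as a counterpart to the hierarchical compression of Cauchy-like matrices
\cite{CGSXZ07,BKW25}, going in the opposite direction. The recursion behind
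the lower bounds is due to Gavoille, Peleg, P\'erennes and Raz
\cite{GPPR04}, who used it for distance labels in trees, see also
\cite[Lemma~2.3]{FGNW17}. We need a version that allows for global data,
approximation errors and real numbers.

Section~\ref{se:construction} defines the format and describes the
conversion of a general $\htwo$-matrix, and Section~\ref{se:complexity}
derives the upper bounds. The matching lower bounds follow in
Section~\ref{se:lower}, which ends with the main result,
Theorem~\ref{th:price}. In Section~\ref{se:kernels} we return to
\eqref{eq:galerkin} and show, for a model problem on the cube, that giving up
translation-invariance can cost a factor of order $\log n$ in the rank.

\section{\texorpdfstring{Shared $\htwo$-matrices}{Shared H2-matrices}
  without translation-invariance}
\label{se:construction}

We use the trees of \cite{BH22} and scale the coordinates so that the root
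box is $[0,1)^d$. Boxes are bisected in the directions $1,\dots,d$ in cyclic
order. If $\nu_\iota(\ell)$ denotes the number of bisections in direction
$\iota$ among the first $\ell$, the box $t$ of \emph{level} $\ell$ and
\emph{position} $p_t\in\Z^d$ is
\[
  t=\prod_{\iota=1}^d 2^{-\nu_\iota(\ell)}\,[p_{t,\iota},\,p_{t,\iota}+1).
\]
Its lower half is its son of \emph{type} $0$, and its upper half its son of
type $1$. The boxes of level $L$ in the root box are the \emph{leaves}. We
assume $2\leq L\leq n$.

Every index is assigned to a leaf. For $X\subseteq\R^d$, the sets
$I_X\subseteq I$ and $J_X\subseteq J$ consist of the indices whose leaf has
its midpoint in $X$. These sets may be empty. We write $V|_X$ for the
corresponding rows of a matrix $V$, and $A|_{t\times s}$ for
$A|_{I_t\times J_s}$.

A \emph{block} is a pair $(t,s)$ of boxes of the same level, and $p_s-p_t$ is
its \emph{displacement}. Starting from the pair of root boxes, inadmissible
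blocks are replaced by the pairs of their sons until level $L$ is reached.
The admissible blocks found in this way form the \emph{farfield}, and the
remaining pairs of leaves form the \emph{nearfield}.

\begin{assumption}[Admissibility]\label{as:adm}
Whether a block is admissible depends only on its level and its displacement
$\delta$. It is inadmissible if $\|\delta\|_\infty\leq1$, and there is an
integer $\rho\geq2$ such that it is admissible if
$\|\delta\|_\infty\geq\rho$.
\end{assumption}

This is assumed throughout. In \cite{BH22}, a block is admissible if
\[
  \max\{\diam(B_t),\diam(C_s)\}\leq\eta\dist(B_t,C_s),
\]
where the closed boxes $B_t\supseteq t$ and $C_s\supseteq s$ are enlarged in
the same way throughout a level. The key assumption there is that the
diameters grow at most by a factor $\const_{bb}$. It gives
$\dist(B_t,C_s)\geq\dist(t,s)-2\const_{bb}\diam(t)$ and hence
Assumption~\ref{as:adm}, with $\rho$ depending on $\eta$, $\const_{bb}$ and
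the shape of the root box.

Up to the end of Section~\ref{se:lower}, constants depend only on $d$ and
$\rho$, and $C,c>0$ may change from line to line. We write $\log$ for the
binary logarithm and let
\[
  q:=4\rho-1.
\]
Since the father of a farfield block is inadmissible, its displacement
satisfies $2\leq\|\delta\|_\infty\leq2\rho-1$. At most $q^d$ displacements
occur.

\begin{definition}[Shared $\htwo$-matrix]
A matrix $A\in\R^{I\times J}$ is an \emph{$\htwo$-matrix of rank $k$} if there
are $V_t\in\R^{I_t\times k}$, $W_s\in\R^{J_s\times k}$ and $k\times k$
\emph{transfer matrices} $E_{t'},F_{s'}$ and \emph{coupling matrices}
$S_{ts}$ with
\[
  V_t|_{t'}=V_{t'}E_{t'},\qquad W_s|_{s'}=W_{s'}F_{s'},\qquad
  A|_{t\times s}=V_tS_{ts}W_s^T
\]
for all sons $t'$ of a box $t$, all sons $s'$ of a box $s$, and all farfield
blocks $(t,s)$, respectively. It is \emph{shared} if $E_{t'}$ and $F_{s'}$
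depend only on the level and the type, and $S_{ts}$ only on the level and the
displacement. It is shared \emph{over} $\F\subseteq\R$ if these matrices and
the \emph{leaf matrices}, i.e., $V_t$ and $W_s$ on level $L$, have entries in
$\F$. The nearfield is arbitrary.
\end{definition}

A sum of (shared) $\htwo$-matrices is again one, with the sum of the ranks.
The transfer and coupling matrices of a shared matrix of rank $K$ contain at
most
\begin{equation}\label{eq:count}
  (4+q^d)LK^2
\end{equation}
coefficients.

\begin{definition}[Shared rank]
Let $K(A)$ be the smallest rank with which $A$ is a shared $\htwo$-matrix.
Let $K_\epsilon(A,\F)$ be the smallest rank of a shared matrix $\widetilde A$
over $\F$ with $\|A-\widetilde A\|_2\leq\epsilon$, or $\infty$ if there is
none. A \emph{$b$-bit system} is a set $\F\subseteq\R$ with $0\in\F$ and
$|\F|\leq2^b$. An example is the fixed-point system
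\[
  \F_b:=\{2^{-\lfloor b/2\rfloor}z : z\in\Z,\ |z|<2^{b-1}\}.
\]
\end{definition}

The idea of the conversion can be seen in a scalar example. Let a number
$s_v\in[-1,1]$ be attached to each node $v$ of a binary tree, and let $m(v)$
be the depth of $v$. For a leaf $x$, let $u_x$ be the sum of
$\gamma^{m(v)}s_v$ over all nodes $v$ that have $x$ in their left subtree. If
$x$ lies in the left and $y$ in the right subtree of $v$, all proper
ancestors of $v$ cancel in $u_x-u_y$, and
\[
  \gamma^{-m(v)}(u_x-u_y)=s_v+\mathcal{O}(\gamma).
\]
The individual data now sit in the leaves, and the remaining factor depends
only on the level. We have to extend this to matrices, and to boxes that are
close to each other without having a close common ancestor.

Let $A$ be an $\htwo$-matrix of rank $k\leq n$ with $\|A\|_2\leq1$. We fix
\[
  \lambda\in\{1,\dots,L\},\qquad 0<\gamma\leq\frac{1}{16\lambda}.
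\]
The parameter $\lambda$ is the number of levels that will be superimposed.

In the first phase we arrange the farfield blocks in nested families. The
\emph{halo} of a box $u$ of level $\ell$ is the union of the $q^d$ boxes $t$
of level $\ell$ with $\|p_t-p_u\|_\infty\leq2\rho-1$. Since $q$ is odd, there
are unique $a\in\{0,\dots,q-1\}^d$ and $z\in\Z^d$ with
\[
  p_{u,\iota}-(2\rho-1)=2^{\nu_\iota(\ell)}a_\iota+qz_\iota
  \qquad\text{for all }\iota\in\{1,\dots,d\}.
\]
We call $a$ the \emph{colour} of the halo. It depends only on $\ell$ and
$p_u\bmod q$. The halos of colour $a$ are precisely the images of all boxes
under $x\mapsto a+qx$. Hence they tile $\R^d$ on each level, and bisecting a
halo of level $\ell$ in all directions gives $2^d$ halos of level $\ell+d$
and the same colour.

For a farfield block $(t,s)$ with level $\ell$ and displacement $\delta$, let
$\iota$ be the first coordinate with $|\delta_\iota|\geq2$, and let
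$\varsigma$ be the sign of $\delta_\iota$. We assign the block to the halo $Q$
of the box with position $p_t+\varsigma e_\iota$. This halo contains $t$ and
$s$. Its central hyperplane orthogonal to $e_\iota$ separates them: if $Q^-$
is the half of $Q$ in the direction $-\varsigma e_\iota$, then
\begin{equation}\label{eq:separate}
  t\subseteq Q^-,\qquad s\subseteq Q\setminus Q^-.
\end{equation}
With the colour $a$ of $Q$, we define the \emph{channel} of the block as
\[
  \bigl(\iota,\ \varsigma,\ a,\ \ell\bmod d,\
        \lfloor\ell/(d\lambda)\rfloor\bigr).
\]
There are at most $2d^2q^d(1+L/\lambda)$ channels, and we treat each of them
separately. The last two components select at most $\lambda$ levels
$\ell_0,\ell_0+d,\dots$ in $\{0,\dots,L\}$. The halos of colour $a$ on these
levels form a forest in which every inner node has $2^d\leq8$ sons. The depth
of a halo $Q$ of level $\ell$ in this forest is
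$m(Q):=\lfloor\ell/d\rfloor\bmod\lambda$. Since $\iota$ and $\varsigma$ are
fixed, $Q^-$ is defined for every node.

In the second phase we equip the forest with nested bases whose transfer
matrices are invertible. Let $r:=q^dk$. For a halo $Q$, consider the direct
sum of the ranges of $V_t$ over the $q^d$ boxes $t$ that form $Q$. Let
$V_Q\in\R^{I_Q\times r}$ consist of an orthonormal basis of this space, padded
with zero columns. These spaces are nested, so
\[
  V_Q|_{Q'}=V_{Q'}E_{Q'}\qquad\text{with}\qquad E_{Q'}:=V_{Q'}^TV_Q|_{Q'}
\]
holds for each son $Q'$ of $Q$. Stacking the matrices $E_{Q'}$ of all sons
gives a matrix of norm at most one. We obtain $\widetilde E_{Q'}$ by raising
all singular values of $E_{Q'}$ below $\gamma$ to $\gamma$, so that
\begin{equation}\label{eq:perturb}
  \|\widetilde E_{Q'}-E_{Q'}\|_2\leq\gamma,\qquad
  \|\widetilde E_{Q'}^{-1}\|_2\leq\gamma^{-1}.
\end{equation}
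Let $\widetilde V_Q:=V_Q$ on the last level of the forest, and
$\widetilde V_Q|_{Q'}:=\widetilde V_{Q'}\widetilde E_{Q'}$ above it. Let
$\Phi_R:=\Id$ for each root $R$, and $\Phi_{Q'}:=\widetilde E_{Q'}\Phi_Q$ for
each son $Q'$ of a node $Q$. Then
\begin{equation}\label{eq:gauge}
  \widetilde V_R|_Q=\widetilde V_Q\Phi_Q
  \qquad\text{for all nodes }Q\subseteq R.
\end{equation}
The same procedure for the columns yields $W_Q$, $\widetilde W_Q$ and
$\Psi_Q$.

In the third phase we superimpose the levels. Let
$A_Q\in\R^{I_Q\times J_Q}$ coincide with $A$ on the blocks of the channel that
are assigned to $Q$, and let it vanish elsewhere. All of these blocks have the
same row box, so $\|A_Q\|_2\leq1$ and
\[
  A_Q=V_QS_QW_Q^T\qquad\text{with}\qquad
  S_Q:=V_Q^TA_QW_Q,\quad\|S_Q\|_2\leq1.
\]
Let $M_Q:=\Phi_Q^{-1}S_Q\Psi_Q^{-T}$, and let $\chi_Q$ denote the diagonal
projection onto the row or column indices in $Q^-$. We define
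$X\in\R^{I\times2r}$ and $Y\in\R^{J\times2r}$ on each root $R$ by
\begin{align*}
  X|_R&:=\Bigl(\ \sum_{Q\subseteq R}\gamma^{3m(Q)}\chi_Q\widetilde V_RM_Q
         \quad\Big|\quad\widetilde V_R\ \Bigr),\\
  Y|_R&:=\Bigl(\ \widetilde W_R\quad\Big|\quad
         -\sum_{Q\subseteq R}\gamma^{3m(Q)}\chi_Q\widetilde W_RM_Q^T\ \Bigr).
\end{align*}
Their product is a sum of commutators:
\begin{equation}\label{eq:commutator}
  (XY^T)|_{R\times R}
  =\sum_{Q\subseteq R}\gamma^{3m(Q)}(\chi_QZ_Q-Z_Q\chi_Q),
  \qquad Z_Q:=\widetilde V_RM_Q\widetilde W_R^T.
\end{equation}
Finally, for a farfield block $(t,s)$ assigned to the halo $P$, we let
\begin{equation}\label{eq:approx}
  \widetilde A|_{t\times s}:=\gamma^{-3m(P)}(XY^T)|_{t\times s},
\end{equation}
where $X$ and $Y$ belong to the channel of the block. In the nearfield,
$\widetilde A$ coincides with $A$.

\section{Complexity estimates}
\label{se:complexity}

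The channel of a block depends on its position, and not just on its
displacement. Only the position modulo the odd number $q$ matters, however,
and shared transfer matrices can keep track of it.

\begin{lemma}[Rank]\label{le:rank}
Let $\const_{sh}:=4d^2q^{3d}$. For any choice of matrices
$X\in\R^{I\times2r}$ and $Y\in\R^{J\times2r}$ in the channels,
\eqref{eq:approx} defines a shared $\htwo$-matrix of rank at most
$\const_{sh}k(1+L/\lambda)$. Its transfer matrices are permutations, the
non-zero entries of its coupling matrices are of the form $\gamma^{-3m}$ with
$0\leq m<\lambda$, and the non-zero entries of its leaf matrices are entries
of the matrices $X$ and $Y$.
\end{lemma}

\begin{proof}
Fix a channel. For a farfield block $(t,s)$ of level $\ell$ and displacement
$\delta$, let $\omega(\ell,p_t\bmod q,\delta)$ be the scalar factor in
\eqref{eq:approx} if the block belongs to the channel, and zero otherwise.
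This is well-defined by construction. We extend $\omega$ by zero to all
remaining arguments. With unit vectors $f_\pi\in\R^{q^d}$ indexed by
$\pi\in(\Z/q\Z)^d$, we use the bases and coupling matrices
\[
  f_{p_t\bmod q}^T\otimes X|_t,\qquad
  f_{p_s\bmod q}^T\otimes Y|_s,\qquad
  \sum_\pi\omega(\ell,\pi,\delta)\,f_\pi f_{\pi+\delta}^T\otimes\Id.
\]
They reproduce \eqref{eq:approx} on the blocks of the channel and give zero on
all other farfield blocks.

The position of a son arises from that of its father by doubling one
coordinate and adding the type. Modulo $q$, this is a bijection that depends
only on the level and the type. Hence the bases are nested, with shared
permutations as transfer matrices. The rank is $2rq^d=2q^{2d}k$, and we sum
over the channels.
\end{proof}

\begin{lemma}[Blockwise error]\label{le:error}
The entries of the matrices $X$ and $Y$ constructed above are bounded by $4$
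in modulus, and every farfield block satisfies
\[
  \|(A-\widetilde A)|_{t\times s}\|_2\leq146\lambda\gamma.
\]
If $\lambda=1$, we have $\widetilde A=A$.
\end{lemma}

\begin{proof}
Let $\epsilon_Q:=\|\widetilde V_Q-V_Q\|_2$. Let $E$ and $\widetilde E$ be the
stacked transfer matrices of the sons of $Q$. By \eqref{eq:perturb},
$\|\widetilde E-E\|_2\leq\sqrt8\,\gamma\leq3\gamma$. The identity
\[
  \widetilde V_Q-V_Q=\diag(\widetilde V_{Q'}-V_{Q'})\,\widetilde E
                     +\diag(V_{Q'})\,(\widetilde E-E)
\]
gives $1+\epsilon_Q\leq(1+3\gamma)(1+\max_{Q'}\epsilon_{Q'})$, and therefore
\begin{equation}\label{eq:bases}
  \epsilon_Q\leq(1+3\gamma)^\lambda-1\leq6\lambda\gamma,\qquad
  \|\widetilde V_Q\|_2\leq2.
\end{equation}
The same holds for the column bases.

By \eqref{eq:gauge}, the rows of $\widetilde V_RM_Q$ in $Q$ form the matrix
$\widetilde V_QS_Q\Psi_Q^{-T}$, which has norm at most $2\gamma^{-m(Q)}$. Each
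index lies in one halo of each depth. The entries of $X$ are thus bounded by
$2\sum_{m\geq0}\gamma^{2m}\leq4$, and those of $Y$ likewise.

Let $(t,s)$ be assigned to $P$. We restrict \eqref{eq:commutator} to
$t\times s$, multiply by $\gamma^{-3m(P)}$, and distinguish three kinds of
terms.

If $Q$ is disjoint from $P$ or a proper ancestor of $P$, then $P$ is either
contained in $Q^-$ or disjoint from it. The commutator vanishes on
$P\times P$.

If $Q=P$, the term equals $(\widetilde V_PS_P\widetilde W_P^T)|_{t\times s}$
by \eqref{eq:separate} and \eqref{eq:gauge}. According to \eqref{eq:bases},
it differs from $A|_{t\times s}$ by at most $18\lambda\gamma$.

If $Q$ lies $i\geq1$ generations below $P$, then $\Phi_P\Phi_Q^{-1}$ and
$\Psi_P\Psi_Q^{-1}$ are products of $i$ inverse transfer matrices. Hence
\[
  \|Z_Q|_{P\times P}\|_2
  =\|\widetilde V_P(\Phi_P\Phi_Q^{-1})S_Q(\Psi_P\Psi_Q^{-1})^T
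     \widetilde W_P^T\|_2\leq4\gamma^{-2i}.
\]
There are at most $8^i$ such nodes, so all descendants together contribute at
most $\sum_{i\geq1}8^i\gamma^{3i}\cdot8\gamma^{-2i}\leq128\gamma$.

For $\lambda=1$ there are no descendants, and the bases are not perturbed.
\end{proof}

\begin{theorem}[Upper bounds]\label{th:upper}
There is a constant $\const_{w}\geq1$ such that every $\htwo$-matrix $A$ of
rank $k\leq n$ with $\|A\|_2\leq1$ satisfies
\begin{align*}
  K(A)&\leq\const_{sh}k(1+L),\\
  K_\epsilon(A,\R)&\leq2\const_{sh}k,\\
  K_\epsilon(A,\F_b)&\leq Ck\Bigl(1+\frac{L\log(L/\epsilon)}{b}\Bigr)
\end{align*}
for all $\epsilon\in(0,1)$ and $b\geq\const_w\log(n/\epsilon)$. In each case
the transfer and coupling matrices can be chosen independently of $A$.
\end{theorem}

\begin{proof}
The first bound follows from Lemmas~\ref{le:rank} and~\ref{le:error} with
$\lambda=1$.

Farfield blocks of the same level and displacement have disjoint rows and
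disjoint columns. The total error is therefore at most $Lq^d$ times the
largest blockwise error. Let $\gamma$ be the largest power of two not
exceeding $\epsilon/(147\lambda Lq^d)$, so that
$\log(1/\gamma)\leq C\log(L/\epsilon)$. The choice $\lambda=L$ yields the
second bound.

For the third, we round the entries of $X$ and $Y$ to multiples of
$u:=2^{-\lfloor b/2\rfloor}$. Each entry of $XY^T$ changes by at most $18ru$,
and each block \eqref{eq:approx} by at most $18nru\gamma^{-3\lambda}$ in norm.
There is a constant $C'\geq1$ such that, whenever
\[
  b\geq C'\bigl(\lambda\log(L/\epsilon)+\log n\bigr),
\]
this change is at most $\gamma$ and all coefficients listed in
Lemma~\ref{le:rank} belong to $\F_b$. The blockwise error is then at most
$147\lambda\gamma$, and the total error at most $\epsilon$. We take
$\const_w:=2C'$ and
$\lambda:=\min\{L,\lfloor b/(2C'\log(L/\epsilon))\rfloor\}$, which is at
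least one because $L\leq n$.
\end{proof}

\section{Lower bounds for products and inverses}
\label{se:lower}

A farfield entry of a shared matrix is determined by one row of a leaf matrix
$V_t$, one row of a leaf matrix $W_s$, and the few coefficients counted in
\eqref{eq:count}. We regard these rows as labels. If every small sample of
indices reveals the data on the coarse levels, then these data have to be
repeated in many labels. The next lemma makes this precise.

We write $\Ent$ for entropy, $\ent$ for differential entropy and $\Inf$ for
mutual information, and use their standard properties \cite{CT06}.

\begin{lemma}[Size of labels]\label{le:labels}
Let $\mathcal X$ be a finite set. Let $(\Lambda_x)_{x\in\mathcal X}$ and $Z$
be random variables with finitely many values, $\Ent(\Lambda_x)\leq\beta$ and
$\Ent(Z)\leq\zeta$. Let $\Xi_1,\dots,\Xi_h$ be random vectors. For a fixed set
$\tau\subseteq\mathcal X$ let $\Lambda_\tau:=(\Lambda_x)_{x\in\tau}$ and
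\[
  i_m(\tau):=\Inf(\Lambda_\tau,Z;\Xi_m\mid\Xi_{<m}).
\]
Let $\tau_0,\dots,\tau_h$ be random subsets of $\mathcal X$ such that
$\tau_0$ is a singleton and $\tau_m$ is distributed like a union of $a$
possibly dependent sets, each distributed like $\tau_{m-1}$. If
$\Ex\,i_m(\tau_m)\geq a^m\mu$ for all $m>h/2$, then
\[
  \beta\geq\frac h2\bigl(\mu-a^{-h/2}\zeta\bigr).
\]
The same holds if $\Lambda_x$, $Z$ and $\Xi_m$ are fixed tuples of real
numbers, $\Ent(X\mid Y)$ denotes the transcendence degree of
$\mathbb Q(X,Y)$ over $\mathbb Q(Y)$, and
$\Inf(X;Y\mid W):=\Ent(X\mid W)-\Ent(X\mid Y,W)$.
\end{lemma}

\begin{proof}
Let $f_m:=a^{-m}\,\Ex\,\Ent(\Lambda_{\tau_m}\mid Z,\Xi_{\leq m})$, where the
entropy is computed for each fixed set and then averaged. We have
$f_0\leq\beta$ and $f_h\geq0$. Subadditivity gives
\[
  a^{-m}\,\Ex\,\Ent(\Lambda_{\tau_m}\mid Z,\Xi_{<m})\leq f_{m-1}.
\]
By the chain rule, conditioning on $\Xi_m$ as well lowers the entropy of
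$\Lambda_\tau$ by
\[
  \Inf(\Lambda_\tau;\Xi_m\mid Z,\Xi_{<m})
  =i_m(\tau)-\Inf(Z;\Xi_m\mid\Xi_{<m})\geq\max\{0,\,i_m(\tau)-\zeta\}.
\]
So $f_{m-1}-f_m$ is non-negative for all $m$, and at least
$\mu-a^{-h/2}\zeta$ for $m>h/2$. Summation proves the claim. We have used
only non-negativity, the chain rule and submodularity, and the transcendence
degree has these properties too.
\end{proof}

For our examples, the tree has to contain sufficiently many indices.

\begin{assumption}[Populated edge]\label{as:edge}
We have $I=J$, with the same assignment to leaves, and every leaf with a
position $pe_1$, $0\leq p<2^{\nu_1(L)}$, contains at least $2k$ indices.
\end{assumption}

For a quasi-uniform mesh on the boundary of the root box, as in the second
experiment of \cite{BH22}, the largest depth satisfying this assumption is of
order $\log(n/k)$.

Let $\kappa:=\lceil\log\rho\rceil+1$ and $h:=\lfloor\nu_1(L)/\kappa\rfloor$,
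so that $h\geq cL$ for large $L$. We identify a word
$x\in\mathcal X:=\{0,1\}^h$ with the leaf at position $pe_1$, where the
$\nu_1(L)$ binary digits of $p$ are
\[
  x_1\,0^{\kappa-1}\,x_2\,0^{\kappa-1}\cdots x_h\,0^{\kappa-1}\,0\cdots0.
\]
In each of these leaves we \emph{mark} $2k$ indices. For a word $v$ of length
$|v|\leq h$, let $[v]$ be the set of words in $\mathcal X$ that begin with
$v$, or the set of their marked indices. For $a\in\{0,1\}$ let
$\bar a:=1-a$.

\begin{lemma}[Embedding]\label{le:embed}
For $|v|<h$, the set $[va]\times[v\bar a]$ lies in a single farfield block.
Let $A$ be a matrix whose off-diagonal entries vanish unless both indices are
marked. Assume that there are matrices $V_v,W_v\in\R^{[v]\times K}$ with
\[
  V_v|_{[va]}=V_{va}E_{va},\qquad W_v|_{[va]}=W_{va}F_{va},\qquad
  A|_{[va]\times[v\bar a]}=V_{va}S_{va}W_{v\bar a}^T.
\]
Then $A$ is an $\htwo$-matrix of rank $K$. It is shared if $E_{va}$, $F_{va}$
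and $S_{va}$ depend only on $a$.
\end{lemma}

\begin{proof}
Let $m:=|v|$. The sets $[v0]$ and $[v1]$ lie in a common box until bisection
number $\kappa m+1$ in the first direction. After $i\leq\kappa-1$ further
bisections in this direction, they are the sets of marked indices of two boxes
with displacement $\pm2^ie_1$. Since $2^{\kappa-1}\geq\rho$, one of these
pairs of boxes is a farfield block. By Assumption~\ref{as:adm}, its level and
displacement depend only on $(m,a)$. They also determine $(m,a)$. No other
farfield blocks contain both marked rows and marked columns.

A box whose marked indices are $[v]$ receives the bases $V_v$ and $W_v$,
extended by zero rows. All other boxes receive zero bases. We use the given
transfer matrices at the bisections number $\kappa m+1$, $m<h$, in the first
direction, and identities at all other bisections. The blocks found above
receive the coupling matrices $S_{va}$. All remaining transfer and coupling
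matrices multiply a zero basis, so in the shared case we are free to choose
them as sharing requires.
\end{proof}

Our examples are built from the Haar transform. Every word in $\mathcal X$
other than $z_*:=0\cdots0$ is of the form $z_v:=v10\cdots0$ for a unique $v$
with $|v|<h$. Let $w(z_v):=2^{-(h-|v|)/2}$ and $w(z_*):=2^{-h/2}$. We define
the orthogonal matrix $U\in\R^{\mathcal X\times\mathcal X}$ by its columns
\[
  Ue_{z_v}:=w(z_v)\bigl(\mathbf 1_{[v0]}-\mathbf 1_{[v1]}\bigr),\qquad
  Ue_{z_*}:=-w(z_*)\mathbf 1_{\mathcal X}.
\]
For $x\in[va]$ and $z\in[v\bar a]$ we have
\begin{equation}\label{eq:haar}
  U_{xz}=\begin{cases}
    (-1)^aw(z)&\text{if }z=v\bar a0\cdots0,\\
    0&\text{otherwise}.
  \end{cases}
\end{equation}
Indeed, in the second case the column $z$ is supported in $[v\bar a]$. In the
first case, $a=0$ means $z=z_v$, while $a=1$ means that $z=z_*$ or that
$z=z_u$ with $u1$ a prefix of $v$.

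From now on we write $U$ for $U\otimes\Id_k$. Given symmetric matrices
$\Sigma_v\in\R^{k\times k}$ with $\|\Sigma_v\|_2\leq1/2$ for $|v|<h$, let $D$
be block diagonal with $D_{z_v}:=\Id+\Sigma_v$ and $D_{z_*}:=\Id$. We split
the marked indices of each leaf into two groups of $k$ and define, with
respect to this splitting,
\[
  G_D:=4\begin{pmatrix}\Id&U\\U^T&\Id+D^{-1}\end{pmatrix},\qquad
  P_D:=\frac14\begin{pmatrix}0&UD\\0&0\end{pmatrix}
              \begin{pmatrix}0&0\\U^T&0\end{pmatrix}.
\]
On the unmarked indices, $G_D$ is extended by the identity and the other
matrices by zero.

\begin{lemma}[Properties of the examples]\label{le:examples}
The matrix $G_D$ is symmetric, has its spectrum in $[1,21]$, and is shared of
rank $2k$. Only its nearfield depends on $D$. Both factors of $P_D$ are shared
of rank $k$. The matrices $P_D$ and $G_D^{-1}$ have norm at most one and are
$\htwo$-matrices of rank $k$ and $3k$, respectively.

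Let $A$ be $P_D$ or $G_D^{-1}$, and let $A_{xy}\in\R^{k\times k}$ be its
submatrix for the first groups of the leaves $x\in[va]$ and
$y\in[v\bar a]$. Then
\begin{equation}\label{eq:decode}
  2^{h+2}A_{xy}=\sum_{u\prec v}2^{|u|}\Sigma_u-2^{|v|}\Sigma_v,
\end{equation}
where the sum runs over the proper prefixes of $v$.
\end{lemma}

\begin{proof}
By \eqref{eq:haar}, Lemma~\ref{le:embed} applies to $UD$ with
$V_v=\mathbf 1_{[v]}\otimes\Id$ and $W_v=w(z)e_z\otimes D_z$, where
$z=v0\cdots0$. The remaining matrices are $E_{v0}=E_{v1}=F_{v0}=\Id$,
$F_{v1}=0$ and $S_{va}=(-1)^a\Id$. So $UD$, $U$ and their transposes are
shared of rank $k$. The diagonal blocks of $G_D$ belong to the nearfield.

Since $U$ is orthogonal, we have
\begin{align*}
  G_D&=4\begin{pmatrix}\Id&0\\U^T&\Id\end{pmatrix}
        \begin{pmatrix}\Id&0\\0&D^{-1}\end{pmatrix}
        \begin{pmatrix}\Id&U\\0&\Id\end{pmatrix},\\
  G_D^{-1}&=\frac14\begin{pmatrix}\Id+UDU^T&-UD\\-DU^T&D\end{pmatrix}.
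\end{align*}
The squared singular values of the triangular factors are $(3\pm\sqrt5)/2$,
and the middle factor has its spectrum in $[2/3,2]$. This locates the spectrum
of $G_D$. Moreover, $\|P_D\|_2\leq3/8$.

For $x\neq y$ we have $4A_{xy}=(U(D-\Id)U^T)_{xy}$. The column $z_u$
contributes only if $u$ is a prefix of $v$. Its entries at $x$ and $y$ have
equal signs if $u\prec v$ and opposite signs if $u=v$, which proves
\eqref{eq:decode}. The right-hand side depends only on $v$. Hence
Lemma~\ref{le:embed} with the bases $\mathbf 1_{[v]}\otimes\Id$ shows that
$P_D$ is an $\htwo$-matrix of rank $k$. The two off-diagonal blocks of
$G_D^{-1}$ add $2k$ to the rank.
\end{proof}

\begin{theorem}[Shared rank of products and inverses]\label{th:lower}
There is a constant $L_0$ with the following property. Let
Assumption~\ref{as:edge} hold with $L\geq L_0$, and let $A_D$ stand either for
$P_D$ or for $G_D^{-1}$. Then
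\[
  K(A_D)\geq ckL
\]
for almost all $D$. For every $\epsilon\in(0,1/L]$ and every $b$-bit system
$\F$, there is a $D$ with
\[
  K_\epsilon(A_D,\F)\geq ckL\min\Bigl\{1,\frac{\log(1/\epsilon)}{b}\Bigr\}.
\]
\end{theorem}

\begin{proof}
For a shared representation of rank $K$, let $\Lambda_x$ consist of the $2kK$
entries of the two leaf matrices in the rows of the first group of the leaf
$x$. Let $Z$ consist of all transfer and coupling coefficients. For
$x\neq y$, the entries of the submatrix $(x,y)$ of the represented matrix are
fixed polynomials with integer coefficients in $\Lambda_x$, $\Lambda_y$ and
$Z$. Let $\Xi_m$ consist of the entries on and above the diagonal of all
$\Sigma_v$ with $|v|=m-1$. Their number is
\[
  M_m:=2^{m-1}k(k+1)/2\geq2^mk^2/4.
\]

Let $\tau_m$ contain one element of $[u]$ for each word $u$ of length $m$,
chosen uniformly and independently. For each $v$ of length $m-1$, the set
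$\tau_m$ contains a uniformly distributed pair $(x,y)\in[v0]\times[v1]$.
Distributing each of these pairs between two sets by a fair coin splits
$\tau_m$ into two sets distributed like $\tau_{m-1}$. So
Lemma~\ref{le:labels} applies with $a=2$.

\emph{Exact representation.} For almost all $D$, the entries of
$\Xi_1,\dots,\Xi_h$ are algebraically independent over $\mathbb Q$. Solving
\eqref{eq:decode} for $\Sigma_v$ expresses $\Xi_m$ rationally in
$\Lambda_{\tau_m}$, $Z$ and $\Xi_{<m}$. In terms of the transcendence degree,
this means $i_m(\tau_m)=M_m$. With \eqref{eq:count}, Lemma~\ref{le:labels}
gives
\[
  2kK\geq\frac h2\Bigl(\frac{k^2}{4}-C2^{-h/2}LK^2\Bigr).
\]
If $K\leq kL$ and $L_0$ is large, the bracket is at least $k^2/8$. Hence
$K\geq kh/32$.

\emph{Approximation.} Assume that $K_\epsilon(A_D,\F)\leq K$ for all $D$. We
have to bound $K$ from below and may assume
\begin{equation}\label{eq:small}
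  K\leq k(L-1),\qquad Kb\leq kL\log(1/\epsilon).
\end{equation}
We choose the matrices $\Sigma_v$ independently and uniformly among the
symmetric matrices of norm at most $1/2$. There are finitely many choices of
leaf, transfer and coupling matrices of rank $K$ over $\F$. We take the first
that can be completed to an $\epsilon$-approximation $\widetilde A$ of $A_D$.
This is a measurable choice, and we can use $\beta=2kKb$ and, by
\eqref{eq:count} and \eqref{eq:small}, $\zeta=CL^3k^2\log(1/\epsilon)$.

A symmetric $k\times k$ matrix whose entries on and above the diagonal are
independent and uniform in $[-1,1]$ has norm at most $C\sqrt k$ with
probability at least $1/2$ \cite[Corollary~4.4.8]{VE18}. By scaling, the set
of our matrices $\Sigma_v$ has volume at least $(c_1/\sqrt k)^{k(k+1)/2}$ with
an absolute constant $c_1>0$. Thus
\begin{equation}\label{eq:volume}
  \ent(\Xi_m)\geq M_m\log(c_1/\sqrt k).
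\end{equation}

Consider $A_D-\widetilde A$ on the first groups of $[v0]\times[v1]$. By
Lemma~\ref{le:embed} and \eqref{eq:decode}, this submatrix has rank at most
$K+k\leq kL$. Its squared Frobenius norm is therefore at most
$kL\epsilon^2\leq k\epsilon$. Let $\widehat\Sigma_v$ be obtained by solving
\eqref{eq:decode} for $\Sigma_v$, with $\widetilde A_{xy}$ in place of
$A_{xy}$ and the pair $(x,y)$ provided by $\tau_m$. Averaging over the
$4^{h-|v|-1}$ possible pairs gives
\[
  \Ex\,\|\widehat\Sigma_v-\Sigma_v\|_F^2
  \leq\frac{4^{h-|v|+2}}{4^{h-|v|-1}}\,k\epsilon=64k\epsilon.
\]
For a fixed set $\tau$, we have thus computed an estimate of $\Xi_m$ from
$\Lambda_\tau$, $Z$ and $\Xi_{<m}$. Its mean square error per entry,
$\Delta(\tau)$, satisfies $\Ex\,\Delta(\tau_m)\leq128\epsilon/k$.

The vector $\Xi_m$ is independent of $\Xi_{<m}$, and the normal distribution
maximizes the entropy for a given second moment. Hence
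\[
  i_m(\tau)\geq\ent(\Xi_m)-\frac{M_m}{2}\log\bigl(2\pi e\,\Delta(\tau)\bigr).
\]
Now \eqref{eq:volume} and Jensen's inequality yield
\[
  \Ex\,i_m(\tau_m)\geq\frac{M_m}{2}\log\frac{c_1^2}{256\pi e\,\epsilon}
  \geq2^m\,\frac{k^2\log(1/\epsilon)}{16},
\]
since $\epsilon\leq1/L_0$ is small. For large $L_0$ we also have
$2^{-h/2}\zeta\leq k^2\log(1/\epsilon)/32$. Lemma~\ref{le:labels} gives
$2kKb\geq hk^2\log(1/\epsilon)/64$.
\end{proof}

\begin{theorem}[The price of sharing]\label{th:price}
Let Assumptions~\ref{as:adm} and~\ref{as:edge} hold with $L$ sufficiently
large. Let $0<\epsilon\leq1/L$ and $b\geq\const_w\log(n/\epsilon)$. Taking
maxima over all $\htwo$-matrices $A$ of rank $k$ with $\|A\|_2\leq1$, we have
\begin{align*}
  \max_AK_\epsilon(A,\R)&=\Theta(k),\\
  \max_AK_\epsilon(A,\F_b)
     &=\Theta\Bigl(k+\frac{kL\log(1/\epsilon)}{b}\Bigr),\\
  \max_AK(A)&=\Theta(kL),
\end{align*}
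with constants depending only on $d$ and $\rho$. The second lower bound holds
for every $b$-bit system.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper} and
$\log(L/\epsilon)\leq2\log(1/\epsilon)$. If $\Sigma_v=\Id/2$ for the empty
word $v$, then by \eqref{eq:decode} a farfield block of $P_D$ has $k$ singular
values equal to $1/16>\epsilon$. So every approximation has rank at least $k$.
The same submatrix appears in $G_D^{-1}$. The other lower bounds follow from
Lemma~\ref{le:examples} and Theorem~\ref{th:lower} for $P_D$, since
$b\geq\log(1/\epsilon)$.
\end{proof}

\begin{remark}[Rank and word length]
Theorem~\ref{th:price} says that rank and word length can be exchanged at a
constant product $Kb$ of order $kL\log(1/\epsilon)$ until the rank has dropped
to order $k$. The construction of Section~\ref{se:construction} therefore
saves coefficients, but no bits, compared with the rank $\mathcal{O}(kL)$
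representation. It relies on cancellation and has a large constant
$\const_{sh}$, so we do not propose it as a practical compression method.
\end{remark}

\section{Asymptotically smooth kernel functions}
\label{se:kernels}

The analysis in \cite{BH22} uses two properties of the kernel function:
translation-invariance and the \emph{asymptotic smoothness}
\begin{equation}\label{eq:smooth}
  |\partial_\iota^\nu g(x,y)|\leq
  \const_{as}\frac{(\sigma-1+\nu)!\,c_0^\nu}{\|x-y\|_2^{\sigma+\nu}}
  \qquad\text{for }x\neq y,\ \nu\in\mathbb N_0,\ \iota\in\{1,\dots,2d\}.
\end{equation}
We now determine what happens if only the second one is available.

Let $\Gamma$ be the boundary of $[0,1]^d$, with a shape-regular quasi-uniform
mesh of $n$ elements and width $h_\Gamma\sim n^{-1/(d-1)}$. Let
$\varphi_i=\psi_i$ be the indicator functions of the elements, scaled to have
integral one. We use the trees, enlarged boxes and admissibility condition of
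\cite{BH22}, with the centroids as characteristic points. The depth is
assumed to satisfy $L\geq c_L\log n$ and $2^{-L/d}\geq h_\Gamma$, so that the
enlargement is bounded and Assumption~\ref{as:adm} holds.

We fix $\const_{as}>0$, $c_0\geq4$, $\sigma\in\mathbb N$ and $\alpha>0$. Let
$K_b(g)$ be the smallest rank of a shared matrix over $\F_b$ whose farfield
entries differ from \eqref{eq:galerkin} by at most $n^{-\alpha}$. Constants may
now depend on all of these fixed quantities, on $\eta$ and on the mesh
constants, but not on $n$, $b$ or $g$.

\begin{theorem}[The value of translation-invariance]\label{th:kernels}
There are constants $c,C>0$ such that, for sufficiently large $n$ and
$C\log n\leq b\leq\log^2n$,
\[
  c\,\frac{\log^{d+1}n}{b}\leq\max_gK_b(g)\leq C\,\frac{\log^{d+1}n}{b},
\]
where the maximum is taken over all $g$ satisfying \eqref{eq:smooth}. If $g$
is also translation-invariant, then $K_b(g)\leq C\log^{d-1}n$.
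\end{theorem}

\begin{proof}
\emph{Upper bounds.} For each of the $2d$ faces $F$ of the cube and each box
$t$, let $B_{t,F}$ be the intersection of $B_t$ with the hyperplane through
the corresponding face of $t$. An element of $F$ with index in $I_t$ is
contained in $B_{t,F}$. On a farfield block we interpolate $g$ on all sets
$B_{t,F}\times B_{s,F'}$ by tensor Chebyshev interpolation of degree $\theta$.
The error is at most $C\varrho^\theta\dist(B_t,B_s)^{-\sigma}$ with a constant
$\varrho<1$ \cite[Remark~4.23]{BO10}. This estimate is obtained one coordinate
at a time and thus applies to flat boxes. Since
$\dist(B_t,B_s)\geq ch_\Gamma$, a degree $\theta\leq C\log n$ gives the error
$n^{-\alpha}/2$.

Using one group of columns for each face, we obtain an $\htwo$-matrix of rank
$k=2d(\theta+1)^{d-1}$. With the nearfield set to zero, its norm is at most
$n^C$. We normalize it by a power of two, apply Theorem~\ref{th:upper} with
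$\lfloor b/2\rfloor$ bits and a suitable $\epsilon=n^{-C}$, and undo the
scaling in the coupling matrices. The resulting rank is at most
$Ck(1+\log^2(n)/b)$, as claimed.

For fixed $F$ and a fixed level, $B_{t,F}$ has the same position relative to
$t$ for all $t$. If $g$ is translation-invariant, the interpolant is therefore
already shared, by the argument of \cite[Section~2]{BH22}. It remains to round
its coefficients. Each farfield entry is a product of at most $2L+3$ factors.
A product of consecutive transfer matrices consists of values of Lagrange
polynomials at a bounded relative distance from their box, and these are
bounded by $C^\theta$. So all products of consecutive factors have norm at
most $n^C$. Perturbing each factor by $u$ in norm changes the entry by at most
$n^C((1+un^C)^{2L+3}-1)$, and $C\log n$ bits suffice.

\emph{A random kernel function.} For the lower bound, let
$\theta:=(\alpha/8)\ln n$ and $h:=\lfloor c_2\theta\rfloor$. We choose
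$c_2>0$ so small that, as $n\to\infty$,
\begin{equation}\label{eq:h}
  h\leq L/d-1,\qquad 2^{dh}h_\Gamma\to0,\qquad
  6\cdot2^{(d-1)h}\leq e^\theta.
\end{equation}
Let $x'$ denote the first $d-1$ coordinates of $x$. For $h/2<m\leq h$ we write
$N:=2^m$ and define
\begin{align*}
  f_m(x,y)&:=N^{-(d-1)}\operatorname{Re}
     \sum_{\omega\in\{0,\dots,N-1\}^{2d-2}}
     \xi_{m,\omega}\,e^{2\pi\mathrm i\,\omega\cdot(x',y')},\\
  g_m(x,y)&:=e^{-N^2\|x-y\|_2^2/\theta}f_m(x,y),\qquad
  g:=e^{-4\theta}\sum_{h/2<m\leq h}g_m.
\end{align*}
The vectors $\Xi_m:=(\xi_{m,\omega})_\omega$ are independent and uniformly
distributed in the complex Euclidean unit ball, which has the real dimension
$M:=2N^{2d-2}$. In particular, $|f_m|\leq1$. For $m\leq h/2$ we let
$\Xi_m:=0$. Note that $N$ grows like a power of $n$, so $N/\theta\to\infty$.

Let $r:=\|x-y\|_2>0$, and shift one coordinate by a complex number of modulus
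at most $r/4$. The analytic continuation of $\|x-y\|_2^2$ then has real part at
least $7r^2/16$, and that of $f_m$ is bounded by $e^{\pi Nr/2}$. Using
$N^2\geq\theta$, we find
\[
  -\frac{7N^2r^2}{16\theta}+\frac{\pi Nr}{2}
  \leq\frac{\pi^2\theta}{4}-\frac{3N^2r^2}{16\theta}
  \leq3\theta-\frac{3r^2}{16}.
\]
Cauchy's estimate gives
$|\partial_\iota^\nu g(x,y)|\leq he^{-\theta}e^{-3r^2/16}\,\nu!\,(4/r)^\nu$.
Since $e^{-3r^2/16}\leq Cr^{-\sigma}$, every realization of $g$ satisfies
\eqref{eq:smooth} if $n$ is large.

\emph{Labels.} Assume that $K_b(g)\leq K$ for all realizations, and choose
approximations $\widetilde G$ of rank $K$ measurably as before. Let
$\mathcal X$ be the grid $(2^{-h}\Z^{d-1}\cap[0,1)^{d-1})\times\{0\}$. For
each $x\in\mathcal X$ we pick an element $j(x)$ of the face $x_d=0$ whose
closure contains $x$. Let $\Lambda_x$ consist of its rows in the two leaf
matrices, so that $\beta=2Kb$, and let $Z$ consist of the transfer and
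coupling matrices. Let $\tau_m$ be a uniformly distributed coset of the
subgrid of width $2^{-m}$. It is a union of $a:=2^{d-1}$ cosets of the next
coarser subgrid. Listed in random order, each of them is distributed like
$\tau_{m-1}$.

Fix $m>h/2$ and a coset $\tau$, and let
\[
  \mathcal P:=\{(x,y)\in\tau\times\tau:
                \theta\leq N\|x-y\|_2\leq5\theta/4\},\qquad
  p:=|\mathcal P|\geq c\,\theta^{d-1}N^{d-1}.
\]
By \eqref{eq:h}, the sides of the leaves are at most $1/N$. For large $n$,
all entries $(j(x),j(y))$ with $(x,y)\in\mathcal P$ therefore belong to the
farfield. We define $T\in\R^{\mathcal P}$ by
\[
  T_{xy}:=e^{N^2\|x-y\|_2^2/\theta}\int_\Gamma\int_\Gamma
    \varphi_{j(x)}(\tilde x)\,g_m(\tilde x,\tilde y)\,
    \varphi_{j(y)}(\tilde y)\,d\tilde y\,d\tilde x.
\]

\emph{The entropy of $T$.} The discrete Fourier transform on $\tau\times\tau$
is unitary, so the real-linear map
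$\Xi_m\mapsto(f_m(x,y))_{(x,y)\in\mathcal P}$ has orthonormal rows. Moving $x$
and $y$ by at most $h_\Gamma$ changes the Gaussian and each exponential in
$f_m$ by a factor $1+\mathcal{O}(Nh_\Gamma)$. The rows of the map
$\Xi_m\mapsto T$ thus differ from the orthonormal ones by at most
$CNh_\Gamma$ each, and by at most $CN^dh_\Gamma\leq1/2$ in the Frobenius norm.
All $p$ singular values of this map are at least $1/2$.

The volumes $v_i$ of the unit balls in $\R^i$ satisfy
\[
  \frac{v_i}{v_{i-1}}=\int_{-1}^1(1-z^2)^{(i-1)/2}\,dz\geq i^{-1/2}.
\]
Any orthogonal projection of $\Xi_m$ to $p$ dimensions consequently has a
density bounded by $v_{M-p}/v_M\leq M^{p/2}$. The density of $T$ is at most
$(2\sqrt M)^p$, and
\begin{equation}\label{eq:entT}
  \ent(T)\geq-p\log(3N^{d-1}).
\end{equation}

\emph{Recovering $T$.} We take the entry $(j(x),j(y))$ of
$e^{4\theta}\widetilde G$, subtract the contributions of all $g_{m'}$ with
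$m'<m$, and multiply by $e^{N^2\|x-y\|_2^2/\theta}$. The result
$\widehat T_{xy}$ is a function of $\Lambda_\tau$, $Z$ and $\Xi_{<m}$. On the
two elements we have $N\|\tilde x-\tilde y\|_2\geq\theta-1$, so each $g_{m'}$
with $m'>m$ is bounded there by $e^{-4(\theta-1)^2/\theta}\leq e^{8-4\theta}$.
With $n^{-\alpha}=e^{-8\theta}$, we obtain
\[
  |\widehat T_{xy}-T_{xy}|
  \leq e^{25\theta/16}\bigl(e^{-4\theta}+he^{8-4\theta}\bigr)\leq e^{-2\theta}
\]
for large $n$. The independence of $\Xi_m$ and $\Xi_{<m}$, the data processing
inequality, \eqref{eq:entT} and \eqref{eq:h} imply
\[
  i_m(\tau)\geq\Inf(\widehat T;T)\geq\ent(T)-p\log(2e^{-2\theta})
  \geq p\log\frac{e^{2\theta}}{6N^{d-1}}\geq p\theta\geq c\,a^m\theta^d.
\]
We may assume $Kb\leq\log^{d+1}n$. By \eqref{eq:count}, $\zeta$ is then
bounded by a power of $\log n$, while $a^{-h/2}$ decays like a power of $n$.
Lemma~\ref{le:labels} gives $2Kb\geq ch\theta^d\geq c\log^{d+1}n$.
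\end{proof}

The kernel functions in the lower bound depend on $n$, although their
constants in \eqref{eq:smooth} do not. The matrices in
Theorem~\ref{th:lower} are also constructed for the purpose. We leave open
whether the inverse of the Galerkin matrix of the Laplace single layer
operator comes close to this worst case.

In summary, translation-invariance is not needed for sharing transfer and
coupling matrices as long as only real coefficients are counted and an
arbitrarily small error is allowed. With a word length of order $\log n$, it
saves a factor of order $\log n$ in the rank for our model problem.

\end{document}
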